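\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\F}{\mathfrak{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\bt}{\bm{t}}
\newcommand{\lbar}{\bar{\bm{\lambda}}}
\DeclareMathOperator{\var}{var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{An Elementary Block Model Approximation\\ for the Fr\'echet Mean of Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of graphs can be summarized by its Fr\'echet mean for the $\ell_2$ distance between the $c$ largest adjacency eigenvalues. Ferguson and Meyer state that, for large sparse graphs, this mean is arbitrarily close to the Fr\'echet mean of a stochastic block model. We show that the statement is false as printed, and give a one-page proof of a corrected version. We assume that the $c$ averaged eigenvalues have sum at most $n-2c$ and are all at least $\sqrt{\ln n}$. The first bound is optimal up to $O(\sqrt n)$, and the exponent of the logarithm cannot be lowered. The model is explicit, and the proof uses neither graph limits nor random matrix theory.
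\end{abstract}

\section{Introduction}
Many statistical procedures begin by averaging the data. When the data are graphs, the natural substitute for the average is the Fr\'echet mean \cite{frechet}, a graph that minimizes the sum of squared distances to the sample. Ferguson and Meyer \cite{FM} compare graphs through their $c$ largest adjacency eigenvalues, and consider graphs on $n$ vertices with edge density
\begin{equation}\label{eq:sparse}
\rho=\Omega\left(\ln^3(n)/n\right).
\end{equation}
Their main theorem \cite[Theorem 1]{FM} asserts that, for large $n$, the empirical Fr\'echet mean of any sample of such graphs is within $\varepsilon$ of the Fr\'echet mean of a stochastic block model. The purpose of this paper is to give a simple proof.

We do not prove the statement in its printed generality, because it is false for every fixed $c\ge2$. For $c\geq 3$ it is false even if \eqref{eq:sparse} is also imposed as an upper bound. We prove its conclusion, with a rate, under two nearly optimal conditions on the mean spectrum of the sample. These conditions follow from \eqref{eq:sparse} when $\rho=o(1/\ln n)$ and the maximum degree is of the order of the average degree.

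The argument has two steps. (1) A Fr\'echet mean is a nearest point in $\R^c$, so it suffices to find a block model whose leading eigenvalues concentrate at a prescribed vector. (2) Disjoint cliques realize integer eigenvalues, and deleting at random fewer than one edge per vertex supplies the fractional parts.

Section~\ref{sec:art} reviews earlier work, and Sections~\ref{sec:not} and~\ref{sec:mean} give the definitions. Section~\ref{sec:main} states the results and carries out step (1). Section~\ref{sec:param} gives the model, and Appendices~\ref{app:clique} and~\ref{app:proof} carry out step (2). The later appendices contain complements and counterexamples, which the proof does not use.

\section{State of the Art}\label{sec:art}
The argument in \cite{FM} combines the approximation of graphons by block models \cite{OW}, the perturbation of integral operators, and asymptotic expansions of outlying eigenvalues \cite{FFHL}. It also assumes a conjecture, that the empirical mean of sparse graphs is sparse. The number of edges of the mean was later studied in \cite{FMedges}, for the distance between full spectra.

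The closest earlier work, and the only other proof that we know, is the sequel \cite[Theorem 1 and Corollary 1]{FMsequel}. It is stated for $n^{-2/3}\ll\rho\ll1$ and distinct nonnegative leading eigenvalues, and it uses $c$ communities with a matrix of cross-community densities. It relies on an estimate of expected eigenvalues adapted from Chakrabarty, Chakraborty and Hazra \cite[Theorem 2.4]{CCH}, whose proof expands a resolvent and bounds high moments. The theorem in \cite{CCH} concerns a fixed kernel, for which the leading eigenvalues are all of order $n\rho$. Our results cover that regime and allow ties. We make no claim about the statement of \cite{FMsequel} outside our hypotheses.

Our tools are classical. The nearest point description of the mean is the bias--variance identity, which is also used in \cite{FMedges}. Comparing the top eigenvalue of a random graph with its average degree goes back to F\"uredi and Koml\'os \cite{FK}. What we add is the choice of nearly complete communities, for which this comparison is an exact identity with a three-line proof.

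\section{Notation}\label{sec:not}
Let $\cG$ be the set of simple graphs on $n\ge3$ vertices, and let $c\le n$. For a graph $G$ we write $\bar d(G)$ for the average degree, $\rho(G)=\bar d(G)/(n-1)$ for the density, and $\lambda_1(G)\ge\lambda_2(G)\ge\cdots$ for the adjacency eigenvalues. We set
\[
\sigma_c(G)=(\lambda_1(G),\dots,\lambda_c(G)),\qquad d_{A_c}(G,G')=\|\sigma_c(G)-\sigma_c(G')\|,
\]
and use $\lambda_k$ and $\sigma_c$ for symmetric matrices as well. Norms are Euclidean for vectors and spectral for matrices. The all-ones vector and matrix are $\one$ and $J$, and $x_+=\max(x,0)$. In asymptotic statements $c$ is fixed and $n\to\infty$.

\subsection{Stochastic Block Models}
\begin{definition}[Stochastic block model \cite{FM}]
Partition the vertices into communities of sizes $n_k=s_kn$. Join each pair of vertices independently, with probability $p_k\in[0,1]$ inside community $k$, and with probability $q\in[0,1]$ across communities. The resulting measure $\mu$ on $\cG$ is the stochastic block model with parameters $(\bm p,q,\bm s)$.
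\end{definition}
As in \cite{FM}, the number of communities is bounded by a large constant $C$. We write $G_\mu$ for a random graph with law $\mu$, and $G(m,p)$ for the model with one community of size $m$.

\section{The Fr\'echet Mean and Empirical Fr\'echet Mean}\label{sec:mean}
\begin{definition}[Fr\'echet means]
A Fr\'echet mean $\F(\mu)$ of a measure $\mu$ is a graph $G\in\cG$ that minimizes $\E\, d_{A_c}^2(G,G_\mu)$. An empirical Fr\'echet mean $G_N^*$ of $G_1,\dots,G_N\in\cG$ is a graph $G\in\cG$ that minimizes $\sum_i d_{A_c}^2(G,G_i)$. The mean spectrum of the sample is $\lbar=\frac1N\sum_i\sigma_c(G_i)$.
\end{definition}
Our results hold for every choice of minimizers. In \cite{FM} the map $\F$ is introduced with the full spectrum, but the proof computes it with $d_{A_c}$ \cite[Appendix D]{FM}. We follow the proof, as does \cite{FMsequel}.

\begin{lemma}[Means are nearest points]\label{lem:near}
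The graph $\F(\mu)$ minimizes $\|\sigma_c(G)-\E\sigma_c(G_\mu)\|$ over $G\in\cG$, and $G_N^*$ minimizes $\|\sigma_c(G)-\lbar\|$.
\end{lemma}
\begin{proof}
For a random vector $Y$ we have $\E\|z-Y\|^2=\|z-\E Y\|^2+\E\|Y-\E Y\|^2$.
\end{proof}

\section{Main Results}\label{sec:main}
Call a vector $\bt=(t_1\ge\dots\ge t_c)$ \emph{admissible} if
\[
\text{(H1)}\quad t_1+\dots+t_c\le n-2c,\qquad\qquad \text{(H2)}\quad t_c\ge\sqrt{\ln n}.
\]
Below, $\kappa$ is the absolute constant of Lemma~\ref{lem:walks}. It is very large, and we have not tried to reduce it.

\begin{theorem}[Approximation of the empirical Fr\'echet mean]\label{thm:main}
Let $G_1,\dots,G_N\in\cG$ have an admissible mean spectrum $\lbar$. There is a stochastic block model $\mu$ with $c+1$ communities such that
\[
d_{A_c}(G_N^*,\F(\mu))\le 16\kappa\, c^{3/2}\,\bar\lambda_c^{-1/2}.
\]
In particular, for every $\varepsilon>0$ this distance is less than $\varepsilon$ once $n\ge n_0(c,\varepsilon)$, uniformly in $N$ and in the sample.
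\end{theorem}
\begin{proof}
For any measure $\mu$, put $x=\E\sigma_c(G_\mu)$ and $\delta=\E\|\sigma_c(G_\mu)-\lbar\|$. Some graph has its truncated spectrum within $\delta$ of $\lbar$, so Lemma~\ref{lem:near} gives $\|\sigma_c(G_N^*)-\lbar\|\le\delta$. Since $\|x-\lbar\|\le\delta$, we get $\|\sigma_c(G_N^*)-x\|\le2\delta$. By Lemma~\ref{lem:near} again, $\|\sigma_c(\F(\mu))-x\|\le2\delta$. Hence
\begin{equation}\label{eq:reduce}
d_{A_c}(G_N^*,\F(\mu))\le4\,\E\|\sigma_c(G_\mu)-\lbar\|.
\end{equation}
Now apply Theorem~\ref{thm:realize} below with $\bt=\lbar$.
\end{proof}

The model is fitted to $\lbar$ rather than to $G_N^*$, so the conjecture of \cite{FM} is not needed. The case $N=1$ approximates a single graph, as in \cite[Theorem 2]{FM}.

\begin{theorem}[Block models with prescribed leading eigenvalues]\label{thm:realize}
For every admissible $\bt$ there is a stochastic block model $\mu$ with $c+1$ communities such that
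\[
\E\|\sigma_c(G_\mu)-\bt\|<4\kappa\, c^{3/2}\,t_c^{-1/2}.
\]
\end{theorem}
The model is given in Section~\ref{sec:param} and the proof in Appendix~\ref{app:proof}.

The next result removes the extra community, and gives a form of the theorem with no spectral hypothesis. It is proved in Appendix~\ref{app:comp}.

\begin{proposition}[Exactly $c$ communities; a condition on degrees]\label{prop:comp}
\leavevmode
\begin{enumerate}
\item[(a)] If $\bar\lambda_c\ge\ln n$ and $\bar\lambda_1=o(n)$, there is a stochastic block model $\mu$ with exactly $c$ communities such that $d_{A_c}(G_N^*,\F(\mu))\to0$.
\item[(b)] Suppose that, uniformly over the sample, each graph satisfies \eqref{eq:sparse}, has $\rho=o(1/\ln n)$, and has maximum degree $O(n\rho)$. Then for large $n$ the hypotheses of (a) and of Theorem~\ref{thm:main} hold.
\end{enumerate}
\end{proposition}

Neither (H1) nor (H2) can be dropped, even when the sample is a single graph $G$.

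\begin{theorem}[The density condition alone is not sufficient]\label{thm:false}
\leavevmode
\begin{enumerate}
\item[(a)] Every stochastic block model $\mu$ satisfies $\sum_{k\le c}\lambda_k(\F(\mu))\le n+O(\sqrt n)$. For $c\ge2$ and large $n$ divisible by $7$, some graph $G$ satisfying \eqref{eq:sparse} has $d_{A_c}(G,\F(\mu))\ge n/10$ for all such $\mu$.
\item[(b)] Fix $c\ge3$, $C$, and $0<\alpha<1/2$. There is $\varepsilon_0>0$ such that, for all large $n$, some graph $G$ with $\rho(G)=\Theta(\ln^3(n)/n)$ and $\lambda_c(G)\ge(\ln n)^\alpha$ has $d_{A_c}(G,\F(\mu))\ge\varepsilon_0$ for every stochastic block model $\mu$ with at most $C$ communities.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:false}. Two weaker readings of \cite[Theorem 1]{FM} do hold without (H2).

\begin{remark}[If $c$ is chosen with the model]
In \cite{FM} the letter $c$ also denotes the number of communities. If it may be chosen together with $\mu$, take $c=1$. By continuity, some $p$ gives $\E\lambda_1(G(n,p))=\bar\lambda_1$. The two minimization problems of Lemma~\ref{lem:near} then coincide, for every sample and every $n$.
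\end{remark}

\begin{remark}[If the eigenvalues are normalized]\label{rem:round}
Let $\bt\ge0$ be nonincreasing and satisfy (H1), and let $r_k$ be $t_k$ rounded to the nearest integer. The disjoint union of the cliques $K_{r_k+1}$, padded with isolated vertices, has its truncated spectrum within $\sqrt c/2$ of $\bt$. It is also a block model, with $p_k\in\{0,1\}$ and $q=0$.

This applies to $\bt=\lbar$ whenever $n\ge7c$ and all densities are at most $1/(2c)$. Indeed, each $G_i$ then has $\sum_{k\le c}\lambda_k\le n\sqrt{c\rho}\le n-2c$ by Cauchy--Schwarz. It also has an independent set of size $c$ by Tur\'an's theorem, so $\lambda_c\ge0$. Thus \eqref{eq:reduce} bounds the error by $2\sqrt c$, which vanishes if the eigenvalues are divided by $n\rho$ or by any other divergent factor.
\end{remark}

\section{Identifying $(\bm p^*,q^*,\bm s^*)$ for Theorem~\ref{thm:main}}\label{sec:param}
The parameters have a closed form. Given an admissible $\bt$, such as $\lbar$, set
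\begin{equation}\label{eq:model}
n_k=\lceil t_k\rceil+1,\qquad s_k^*=\frac{n_k}{n},\qquad p_k^*=\frac{t_k}{\lceil t_k\rceil}\qquad(1\le k\le c),\qquad q^*=0.
\end{equation}
By (H1), $n_1+\dots+n_c<n$. The remaining vertices form a last community with $p_{c+1}^*=0$. A vertex of community $k\le c$ has expected degree $t_k$, and its expected number of non-neighbours in that community is
\begin{equation}\label{eq:missing}
(n_k-1)(1-p_k^*)=\lceil t_k\rceil-t_k<1.
\end{equation}
If all probabilities are required to lie in $(0,1)$, perturb them slightly. The inequality in Theorem~\ref{thm:realize} is strict, and its left side is continuous in $(\bm p,q)$.

\section{Conclusion}
When the mean spectrum is admissible, one draw from the model \eqref{eq:model} already approximates the empirical Fr\'echet mean, and no optimization is needed. The draw need not resemble the sample in any other respect, such as density or connectivity, since $d_{A_c}$ sees only $c$ numbers. The approximation can fail when the leading eigenvalues are too large to fit in $n$ vertices, or when the last of them is smaller than the eigenvalues created by the randomness of the model.

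\appendix
\section{Classic Results}\label{app:classic}
The proof of Theorem~\ref{thm:realize} uses only the following textbook facts; see \cite{HJ} for the first two.
\begin{enumerate}
\item[(F1)] For a graph, $\lambda_1$ has a nonnegative eigenvector, and $\lambda_1\ge\bar d$. The norm of a symmetric matrix is at most its largest absolute row sum.
\item[(F2)] (Weyl) For symmetric $M,M'$ we have $|\lambda_k(M+M')-\lambda_k(M)|\le\|M'\|$. If $M'$ has rank at most $r$, then $\lambda_{k+r}(M+M')\le\lambda_k(M)$.
\item[(F3)] If $Y$ is a sum of independent indicators and $a\ge0$, then $\E e^{aY}\le\exp(e^a\,\E Y)$. This follows from $1-p+pe^a\le\exp(pe^a)$.
\end{enumerate}
Two further results are used only in Appendices~\ref{app:comp} and~\ref{app:false}.
\begin{enumerate}
\item[(F4)] (Efron--Stein \cite[Theorem 3.1]{BLM}) If $X$ and the $X^{(j)}$ are functions of independent variables, and $X^{(j)}$ does not depend on the $j$th variable, then $\var X\le\sum_j\E(X-X^{(j)})^2$.
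\item[(F5)] (A case of \cite{Lat}) If $A$ is the adjacency matrix of a graph on $n$ vertices with independent edges, then $\E\|A-\E A\|=O(\sqrt n)$, with an absolute constant.
\end{enumerate}

\section{The top eigenvalue of a nearly complete graph is close to its average degree}\label{app:clique}
For a graph $H$ on $m\ge2$ vertices, let $B$ be the adjacency matrix of its complement. Let $w_i=(B^2\one)_i$ be the number of walks of length two from $i$ in the complement, and put $w(H)=\max_i w_i$.

\begin{lemma}\label{lem:clique}
We have $\lambda_2(H)\le\sqrt{w(H)}$ and $0\le\lambda_1(H)-\bar d(H)\le w(H)/m$.
\end{lemma}
\begin{proof}
The adjacency matrix of $H$ is $J-I-B$, and $J$ has rank one. By (F2) and (F1), $\lambda_2\le\|B\|=\|B^2\|^{1/2}\le\sqrt w$.

Let $v\ge0$ be an eigenvector for $\lambda_1$ with $\one^Tv=1$, so that $(\lambda_1+1)v=\one-Bv$. Put $\eta=\one^TBv$. Multiplying the equation by $\one^T$ and by $\one^TB$ gives
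\[
\lambda_1+1=m-\eta,\qquad (m-\eta)\eta=\one^TB\one-\one^TB^2v.
\]
Since $\one^TB\one=m(m-1-\bar d)$, we obtain
\[
0\le m(\lambda_1-\bar d)=\one^TB\one-m\eta=\sum_iw_iv_i-\eta^2\le w.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:walks}
There is an absolute constant $\kappa\ge1$ such that $\E e^{w(H)}\le\kappa\sqrt m$ whenever $H\sim G(m,p)$ and $(m-1)(1-p)\le1$.
\end{lemma}
\begin{proof}
Work in the complement. Let $S$ be the neighbourhood of $i$, and let $Y$ count the edges that meet $S$ and avoid $i$. Then $w_i\le|S|+2Y$. The variable $|S|$ is binomial with mean at most $1$. Given $S$, the variable $Y$ is binomial with mean at most $|S|$. Using (F3) twice,
\[
\E e^{2w_i}\le\E e^{(2+e^4)|S|}\le\exp\big(e^{2+e^4}\big)=:\kappa^2.
\]
Hence $(\E e^{w})^2\le\E e^{2w}\le\sum_i\E e^{2w_i}\le\kappa^2m$.
\end{proof}

\section{Block models realize every admissible spectrum}\label{app:proof}
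\begin{proof}[Proof of Theorem~\ref{thm:realize}]
Let $\mu$ be the model \eqref{eq:model}. Then $G_\mu$ is a disjoint union of graphs $H_k\sim G(n_k,p_k^*)$, $k\le c$, and isolated vertices. Put
\[
R=\sum_{k=1}^c\Big(|\lambda_1(H_k)-t_k|+(\lambda_2(H_k)-t_c)_+\Big).
\]
Each $\lambda_1(H_k)$ is within $R$ of $t_k$, and all other eigenvalues of $G_\mu$ are at most $t_c+R$. So for $k\le c$, at least $k$ eigenvalues are at least $t_k-R$, and at most $k-1$ exceed $t_k+R$. Therefore
\begin{equation}\label{eq:sort}
\|\sigma_c(G_\mu)-\bt\|\le\sqrt c\,R.
\end{equation}
The average degree $\bar d(H_k)$ has mean $t_k$ and variance $2(n_k-1)p_k^*(1-p_k^*)/n_k$, which is at most $2/n_k$ by \eqref{eq:missing}. Lemmas~\ref{lem:clique} and~\ref{lem:walks} and the inequality $x_+\le e^x$ give
\begin{align*}
\E|\lambda_1(H_k)-t_k|&\le\sqrt{2/n_k}+\E w(H_k)/n_k\le(\sqrt2+\kappa)/\sqrt{n_k},\\
\E(\lambda_2(H_k)-t_c)_+&\le\E(w(H_k)-t_c^2)_+\le e^{-t_c^2}\kappa\sqrt{n_k}\le\kappa/\sqrt{n_k}.
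\end{align*}
The second line uses (H2), through $t_c\ge1$ and $e^{t_c^2}\ge n\ge n_k$. Since $n_k>t_c$, we get $\E R<4\kappa c/\sqrt{t_c}$.
\end{proof}
This completes the proof of Theorem~\ref{thm:main}.

\section{Exactly $c$ communities suffice for sparse graphs without hubs}\label{app:comp}
\begin{proof}[Proof of Proposition~\ref{prop:comp}(a)]
Let $\bt=\lbar$. Keep the first $c-1$ communities of \eqref{eq:model}, and merge the other $m=n-o(n)$ vertices into one community $H\sim G(m,p)$. By continuity, choose $p$ so that $X=\lambda_1(H)$ has mean $t_c$. All eigenvalues of $H$ are at most $X$, so \eqref{eq:sort} holds with the $c$th summand of $R$ replaced by $|X-t_c|$. By \eqref{eq:reduce}, it remains to show that $\var X\to0$. As in \cite{LMZ}, we combine (F4) with delocalization.

Let $A$ be the adjacency matrix of $H$, let $v\ge0$ be a unit eigenvector for $X$, and let $S_i$ be the neighbourhood of $i$. Deleting an edge $ij$ lowers $X$ by at most $2v_iv_j$. So (F4) gives
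\[
\var X\le4\,\E\sum_{i<j}A_{ij}v_i^2v_j^2\le2\,\E T,\qquad T=\max_i\sum_{j\in S_i}v_j^2\le1.
\]
Let $\Delta$ be the maximum degree, and $\Gamma$ the largest number of common neighbours of two distinct vertices. If $A_i$ consists of the rows of $A$ indexed by $S_i$, then (F1) gives
\[
X^2\sum_{j\in S_i}v_j^2=\|A_iv\|^2\le\|A_iA_i^T\|\le\Delta(1+\Gamma).
\]
Put $d=(m-1)p$. Since $d\le\E X=o(n)$, we have $p\to0$. Since $X\le\Delta$, (F3) gives $n^2\le e^{2t_c}\le\E e^{2\Delta}\le ne^{8d}$, and so $n\le e^{8d}$. For fixed $\eta>0$, Markov's inequality and (F3), with $a=2$ and $a=\ln(1/p)$, now give
\[
\PP(\Delta\ge9d)\le e^{-2d}\to0,\qquad \PP(\Gamma\ge\eta d)\le n^2e^dp^{\eta d}\le(e^{17}p^\eta)^d\to0.
\]
By Chebyshev's inequality, $X\ge\bar d(H)\ge d/2$ with probability $1-o(1)$. Hence $T\le36(1/d+\eta)$ with probability $1-o(1)$. As $\eta$ is arbitrary, $\E T\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}(b)]
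We use the three-trace argument that \cite{BRST} presents for $\lambda_2$ of regular graphs. A graph of the sample, with adjacency matrix $A$, has $\lambda_1=O(\bar d)=o(n)$. Suppose that $\lambda_c\le\ell:=\ln n$, with $n$ so large that $\ell\ge c$. From $\operatorname{tr}A=0$ and $\operatorname{tr}A^3\ge0$ we get
\[
\sum_j|\lambda_j|\le2(c\lambda_1+n\ell)\le4n\ell,\qquad\sum_j|\lambda_j|^3\le2(c\lambda_1^3+n\ell^3).
\]
Since $\sum_j\lambda_j^2=n\bar d$, Cauchy--Schwarz gives $(n\bar d)^2\le8n\ell(c\lambda_1^3+n\ell^3)$. Thus $1\le O(\ell\bar d/n)+8\ell^4/\bar d^{\,2}=o(1)$, a contradiction. So every graph of the sample has $\lambda_c>\ln n$, and the claim follows by averaging.
\end{proof}

\section{The hypotheses cannot be removed}\label{app:false}
Let $\mu$ be a stochastic block model, let $A$ be the adjacency matrix of $G_\mu$, and put $x=\E\sigma_c(A)$ and $z=\sigma_c(\F(\mu))$. By (F2) and (F5), $\E\|\sigma_c(A)-\sigma_c(\E A)\|=O(\sqrt n)$. By Lemma~\ref{lem:near}, $\|z-x\|\le\E\|\sigma_c(A)-x\|$. Hence
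\begin{equation}\label{eq:crude}
\|z-\sigma_c(\E A)\|=O(\sqrt n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:false}(a)]
Let $M=qJ+\bigoplus_k(p_k-q)_+J_{n_k}$. Both $M$ and $M-\E A$ are positive semidefinite, and $\operatorname{tr}M\le n$. So $\sum_{k\le c}\lambda_k(\E A)\le n$, and \eqref{eq:crude} gives the first claim. In the same way, $z_1+z_2\le n+O(\sqrt n)$.

Graphs with $\lambda_1+\lambda_2=8n/7-2$ were found in \cite{EMNA}. For $n=7r$, let $G$ be obtained by joining $K_{3r}$ completely to two disjoint copies of $K_{2r}$. Vectors that are constant on the three parts give the eigenvalues $6r-1$ and $2r-1$. Hence $d_{A_c}(G,\F(\mu))\ge(n/7-O(\sqrt n))/\sqrt2\ge n/10$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:false}(b)]
Let $b=\lceil(n\ln^3n)^{1/2}\rceil$ and $r=\lceil(\ln n)^\alpha\rceil$. Let $G$ be the disjoint union of two copies of $K_{b,b+1}$, of $c-2$ copies of $K_{r+1}$, and of isolated vertices. It has the required density, and
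\[
\sigma_c(G)=(\tau,\tau,r,\dots,r),\qquad\tau=\sqrt{b(b+1)}=b+\tfrac12-o(1).
\]
Suppose that, along a sequence of $n$, there are models with $z=\sigma_c(G)+o(1)$. We show that $x_1$ is then close to an integer, and derive a contradiction.

\medskip\noindent\emph{Step 1: $\|x-z\|\le\sqrt c$.}
Otherwise, let $y$ be the point of the segment $[z,x]$ at distance $\sqrt c$ from $z$. It is nonincreasing and positive, and it satisfies (H1). By Remark~\ref{rem:round}, some graph has its truncated spectrum within $\sqrt c/2$ of $y$. That spectrum is closer to $x$ than $z$ is, contrary to Lemma~\ref{lem:near}. In particular, $\E\lambda_c(A)\le r+O(1)$.

\medskip\noindent\emph{Step 2: large communities are nearly deterministic.}
Call a community large if it has at least $n^{1/5}$ vertices. Let $U,V$ be large communities, possibly equal, with edge probability $\pi$ between them. We claim that
\begin{equation}\label{eq:rigid}
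|V|\min(\pi,1-\pi)\to0.
\end{equation}
The reason is that atypical degrees create large eigenvalues, as in \cite{KS}. Suppose that the left side is bounded below along a subsequence. Put $h=c+C$, $W=A-\E A$, and $L=\lceil(\ln n)^\beta\rceil$ with $2\alpha<\beta<1$. Choose $2h$ pairwise disjoint sets, $U_1,\dots,U_h\subset U$ of size $\lfloor|U|/(2h)\rfloor$ and $V_1,\dots,V_h\subset V$ of size $m=\lfloor|V|/(2h)\rfloor$.

For $u\in U_j$, count the $v\in V_j$ for which $A_{uv}$ takes its less likely value (say $1$ if $\pi=1/2$). Each such entry has $|W_{uv}|\ge1/2$. The count is binomial, with mean at least a constant $\gamma\in(0,1)$. So it is at least $L$ with probability at least
\[
\binom mL(\gamma/m)^L(1-\gamma/m)^m\ge(1-\gamma)(\gamma/L)^L=n^{-o(1)}.
\]
These counts are independent. With probability $1-o(1)$, each $U_j$ therefore contains a vertex $u_j$ whose row $g_j$ of $W$, restricted to $V_j$, has norm at least $\sqrt L/2$.

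Condition on the entries between $U_j$ and $V_j$ for all $j$, and assume this event. The vectors $f_j=(e_{u_j}+g_j/\|g_j\|)/\sqrt2$ are orthonormal. The $h\times h$ matrix $(f_i^TWf_j)$ is $\operatorname{diag}(\|g_j\|)$ plus a contribution from the unexposed entries, and each entry of that contribution has mean $0$ and variance at most $1$. So $\lambda_h(W)\ge\sqrt L/3$ with probability $1-o(1)$.

Now $\E A$ is a matrix of rank at most $C$ plus a diagonal matrix of norm at most $1$. By (F2), $\lambda_c(A)\ge\lambda_h(W)-1$. Also $\lambda_c(A)\ge-c$ always, by interlacing with a $c\times c$ principal submatrix. Hence $\E\lambda_c(A)\ge(1/3-o(1))\sqrt L\gg r$. This contradicts Step 1 and proves \eqref{eq:rigid}.

\medskip\noindent\emph{Step 3: $nq\to0$.}
By \eqref{eq:crude}, $\lambda_1(\E A)\sim\lambda_2(\E A)\sim b$. The matrix $\E A-qJ$ is block diagonal, and (F2) gives
\[
\lambda_2(\E A)\le\lambda_1(\E A-qJ)\le\max_k\,(n_k-1)p_k\le\lambda_1(\E A).
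\]
So some community $U$ has $(n_k-1)p_k\sim b$. It is large, and \eqref{eq:rigid} gives $p_k\to1$ and $|U|\sim b$. The largest community $V$ has at least $n/C$ vertices, so $V\ne U$. From $q\sqrt{|U||V|}\le\lambda_1(\E A)$ we get $q\to0$, and then \eqref{eq:rigid} gives $nq\to0$.

\medskip\noindent\emph{Step 4: $x_1$ is close to an integer.}
Put a clique on each large community with $p_k>1/2$, and no other edges. Let $A_0$ be the adjacency matrix of this graph, and let $s$ be the size of its largest clique. By \eqref{eq:rigid}, the expected degree inside that community is $s-1-o(1)$. So $x_1\ge s-1-o(1)$, and since $s\ge|U|$ we have $s\sim b$.

Let $Z=A-A_0$. A row of $Z$ has at most $n^{1/5}$ nonzero entries inside a small community. By Steps 2 and 3, the number of its other nonzero entries is a sum of independent indicators with mean $o(1)$. By (F3), the largest of these $n$ sums has second moment $O(\ln^2n)$. So (F1) gives $\E\|Z\|^2=O(n^{2/5})=o(s)$.

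Let $\Pi$ be the orthogonal projection onto the span of the indicator vectors of the cliques. In the basis of normalized indicators, the entries of $\Pi Z\Pi$ have expected absolute value $(n_k-1)(1-p_k)$ or $q\sqrt{n_kn_l}$. So $\E\|\Pi Z\Pi\|\to0$. The matrix $A_0$ commutes with $\Pi$ and is negative semidefinite on its kernel. For a unit vector $f$ with $\theta=\|f-\Pi f\|$, it follows that
\[
f^TAf\le(s-1)(1-\theta^2)+\|\Pi Z\Pi\|+2\theta\|Z\|\le s-1+\|\Pi Z\Pi\|+\frac{\|Z\|^2}{s-1}.
\]
Maximizing over $f$ and taking expectations, we conclude that $x_1=s-1+o(1)$.

\medskip\noindent\emph{Step 5: the contradiction.}
Obtain $G'$ from $G$ by replacing one copy of $K_{b,b+1}$ with $K_s$ and isolated vertices. Then $\sigma_c(G')$ is the nonincreasing rearrangement of $(s-1,\tau,r,\dots,r)$. Since $x$ is nonincreasing, rearranging does not increase the distance to $x$. By Steps 4 and 1,
\[
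\|\sigma_c(G')-x\|^2\le\|\sigma_c(G)-x\|^2-(\tau-x_1)^2+o(1)\le\|z-x\|^2-\tfrac14+o(1).
\]
This contradicts Lemma~\ref{lem:near}.
\end{proof}

\end{document}
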